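# Sharp Computational Limits for Anisotropic Two-Crowd Models in Corridor Buildings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-crowd model studied by Cartee and Vladimirsky, the direction fields at each instant form a Nash equilibrium of two coupled minimum time problems. Their density criterion makes the game at each single point uniquely solvable. We study the full problem for one density snapshot, in planar buildings made of sufficiently narrow corridors with many exits. The densities are smooth, have disjoint supports, and satisfy that criterion. The largest coefficient $\kappa\in(0,1)$ of the disagreement penalty is fixed but may be arbitrarily small.

An equilibrium always exists in these buildings. Its exit times can be approximated in polynomial time within any factor above $e^{\kappa}$ by ignoring the crowds' directions. We prove that every factor below $e^{\kappa}$ is PPAD-hard. We also prove that deciding uniqueness of the equilibrium is coNP-hard. Finally, from suitable initial fields, best reply iterations can cycle or take exponentially many steps although the equilibrium is unique.

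**Keywords.** pedestrian dynamics, Hughes' model, Hamilton-Jacobi-Isaacs equations, Nash equilibrium, hardness of approximation

**AMS subject classifications.** 49N90, 91D10, 68Q17, 65N22.

## 1. Introduction.

A macroscopic crowd simulation has to recompute the pedestrians' preferred directions whenever the density changes. In Hughes' model [11] this means solving an Eikonal equation, which Dijkstra-like methods do in nearly linear time [15, 17]. Similar methods exist for a single crowd with anisotropic speeds [16]. The situation is less clear when two crowds slow each other down according to the angle between their directions, as proposed by Jiang et al. [12].

Cartee and Vladimirsky [5] identified this interaction as a non-zero-sum game. They call a model consistent if its velocity field is determined almost everywhere, and they look for inexpensive tests of consistency. They prove that the game played at one point, with both value function gradients given, has a unique Nash equilibrium if
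$$\beta(\rho^A)^2+\beta(\rho^B)^2<1. \tag{1.1}$$
Here $\rho^A,\rho^B$ are the densities and $\beta$ is the strength of the penalty. For the coupled PDEs they alternate the crowds' best replies, and they point out that convergence of this process does not certify uniqueness.

One might hope that (1.1), or a stricter density bound, also leads to a fast solver and a complete consistency test. Our goal is to show that, under standard complexity assumptions, no positive density bound does. We fix any $\rho_0>0$ with $\kappa=\beta\rho_0^2<1$. We then consider buildings made of corridors of a small fixed width, in which the crowds have disjoint supports and densities at most $\rho_0$. In this class:

1. Equilibrium exit times can be approximated in polynomial time within any factor greater than $e^\kappa$. Any factor between $1$ and $e^\kappa$ is PPAD-hard once the corridors are narrow enough (Theorem 5.1).
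2. Deciding whether the equilibrium is unique is coNP-hard (Theorem 5.2).
3. From suitable initial fields, exact best reply iterations can cycle or need exponentially many steps, even when the equilibrium is unique (Theorem 5.3).

A PPAD-hard problem is at least as hard as finding a Nash equilibrium of an arbitrary bimatrix game [6, 7]. The algorithm in item 1 only solves Hughes' isotropic equations. So, in the worst case, no efficient treatment of the anisotropy is more accurate than replacing it by a constant, unless all of PPAD can be solved in polynomial time.

The closest hardness results that we know concern games on graphs. Klimm and Warode [13] proved PPAD-completeness for multi-class Wardrop equilibria with class-dependent affine costs. Hanaka, Melissinos and Ono [10] proved PLS-completeness for a weighted atomic routing game that charges for head-on encounters; they too use counterflow to make an edge expensive. Some finite mean field games are also PPAD-hard [18]. In those reductions the costs or weights are part of the input, and the players' choices change the distribution of mass. Here the speed law is fixed, the densities are frozen, and pedestrians move freely in a planar domain.

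Hardness of deciding uniqueness in finite games goes back to Gilboa and Zemel [9]. Non-uniqueness itself is known for differential games [3, 14] and for mean field games of controls [1]. Our PPAD reduction starts from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [8], and borrows their device of reading one signal at several thresholds.

Section 2 defines the equilibria and the buildings. In section 3 we relate the PDEs to shortest paths on a graph, and in section 4 we use this relation to make two crowds evaluate a circuit. The three theorems follow in section 5, and section 6 lists open questions. The appendices contain the existence proof and the planar layout.

## 2. Optimal Control Formulation.

### 2.1. Equilibrium direction fields.

Let $c\in\{A,B\}$ be one crowd and $\bar c$ the other. Normalize the free walking speed to $1$. If $\bar c$ uses a measurable unit vector field $\mathbf u^{\bar c}$, the slowness (reciprocal speed) of $c$ in a unit direction $\mathbf e$ is
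$$\sigma^c(\mathbf x,\mathbf e)=\nu(\mathbf x)\exp\!\big(\beta\,\rho^{\bar c}(\mathbf x)^2\,(1-\mathbf e\cdot\mathbf u^{\bar c}(\mathbf x))\big),\qquad \nu=e^{\alpha(\rho^A+\rho^B)^2}. \tag{2.1}$$
We fix $\alpha\ge0$, $\beta>0$ and $\rho_0>0$ throughout, with
$$\kappa=\beta\rho_0^2<1,\qquad \lambda=e^{2\kappa},\qquad n=e^{\alpha\rho_0^2}.$$
All proofs apply unchanged to the second penalty in [5], which is linear in $\rho^{\bar c}$, with $\kappa=\beta\rho_0$.

Direction fields can be discontinuous, and their values on null sets should not matter. We therefore define value functions through maximal subsolutions, as is usual for measurable Hamiltonians [4]. A *subsolution* is a Lipschitz function $g$ with $-\nabla g(\mathbf x)\cdot\mathbf e\le\sigma^c(\mathbf x,\mathbf e)$ for almost every $\mathbf x$ and all unit $\mathbf e$. Subsolutions are closed under maxima, minima and uniform limits.

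The *exit time* $\varphi^c$ is the largest subsolution on the domain $\Omega$ that vanishes on the exit set $\Gamma^c$. For continuous $\sigma^c$, this is the usual minimum time function [2]. Maximality gives the following principle.

**(M)** If $V\subset\Omega$ is a polygonal region away from $\Gamma^c$, and $g$ is a subsolution in $V$ with $g\le\varphi^c$ on $\partial V\cap\Omega$, then $g\le\varphi^c$ on $\bar V$.

Indeed, $\max(g,\varphi^c)$ extends by $\varphi^c$ to a subsolution on $\Omega$.

A field $\mathbf u^c$ is an *$\varepsilon$-best reply* to $\mathbf u^{\bar c}$ if
$$-\nabla\varphi^c\cdot\mathbf u^c\ \ge\ (1-\varepsilon)\,\sigma^c(\mathbf x,\mathbf u^c)\quad\text{a.e.} \tag{2.2}$$
A pair of mutual $\varepsilon$-best replies is an *$\varepsilon$-equilibrium*. For $\varepsilon=0$ we drop the prefix, and the exit times then satisfy the Hamilton-Jacobi-Isaacs system of [5] almost everywhere. Fields that agree almost everywhere are identified.

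A best reply exists whenever $\sigma^c$ is continuous outside a closed null set. To see this, suppose the subsolution inequality were strict for all $\mathbf e$ at a point of differentiability outside that set. A $C^1$ function touching $\varphi^c$ strictly from below could then be raised slightly, contradicting (M). The best reply is unique, since the velocity profiles are strictly convex when $\beta(\rho^{\bar c})^2<1$ [5, §3.1].

### 2.2. Buildings.

A *floor plan* is a finite connected subgraph of the square lattice $\mathbb Z^2$. Each edge is empty, occupied by $A$, or occupied by $B$. Each crowd has a nonempty set of exit vertices, all of degree at most three. The size of a plan is its number of edges.

Fix $w\in(0,1/100)$. Replace the edge from $(0,0)$ to $(1,0)$ by the broken line through
$$(0,0),\ (20w,0),\ (20w,10w),\ (1-20w,10w),\ (1-20w,0),\ (1,0).$$
Treat the other edges in the same way, by translating and, for vertical edges, exchanging coordinates. The building $\Omega$ is the union of these lines, thickened by the square $(-w,w)^2$. At an exit vertex $p$, the door is a side of $p+[-w,w]^2$ through which no corridor passes.

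The long straight part of the corridor along an edge $pq$ is its *hall*. In local coordinates it is $[0,\ell]\times[0,2w]$, with $\ell=1-42w$. The inner corners of its two bends are $P=(0,0)$ and $Q=(\ell,0)$. The part $3w\le x\le\ell-3w$ is the *core*, and the part $5w\le x\le\ell-5w$ is the *plateau*. Removing all plateaus leaves one *lobby* around each vertex, of intrinsic diameter $O(w)$.

Let $\chi$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,4]$ and to $1$ on $[5,\infty)$. In a hall occupied by $c$, put
$$\rho^c=\rho_0\,\chi(x/w)\,\chi((\ell-x)/w).$$
All other densities are zero. Thus (1.1) holds everywhere, and $\varphi^c(p)=w$ at each exit vertex of $c$.

**Proposition 2.1.** *Every such building has an equilibrium.*

The proof is in Appendix A.

## 3. Optimal directions in narrow corridors.

### 3.1. A single hall.

The bends ensure that a crowd's directions in its own hall depend on the rest of the building through only one number.

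**Lemma 3.1.** *Let $pq$ be occupied by $c$. There are smooth functions $D_P,D_Q$ on its core, independent of $\mathbf u^{\bar c}$, such that*
$$\varphi^c=\min\{\varphi^c(P)+D_P,\ \varphi^c(Q)+D_Q\}. \tag{3.1}$$
*They satisfy $|\nabla D_P|=|\nabla D_Q|=\nu$ and $\partial_xD_P>0>\partial_xD_Q$.*

*Proof.* Let $\Sigma_P,\Sigma_Q$ be the cross-sections $y=-4w$ just beyond the two bends, and let $U$ be the part of the corridor between them. In $U$ we have $\sigma^c=\nu$, which depends only on $x$. Let $d_U$ be the travel time in $\bar U$, and set $D_P=d_U(\cdot,P)$ and $D_Q=d_U(\cdot,Q)$. Then
$$\varphi^c(\mathbf x)=\min_{\mathbf y\in\Sigma_P\cup\Sigma_Q}\{\varphi^c(\mathbf y)+d_U(\mathbf x,\mathbf y)\}\quad\text{in }U.$$
Here "$\le$" holds because $\varphi^c$ is a subsolution, and "$\ge$" follows from (M).

Consider a shortest path from the core to $\Sigma_P$. After its last visit to $x=3w$, it lies in an L-shaped region where $\nu=1$. The endpoints of this final part lie in different components of the intersection of that region with $\{y<x\}$. So the final part is not straight, and it must bend at the only reflex corner, $P$. The same holds for $Q$, and (3.1) follows.

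On the core,
$$D_P(x,y)=\max_{|\theta|\le1}\Big\{\theta y+\int_0^x\sqrt{\nu^2-\theta^2}\,dx'\Big\}.$$
Each function in braces vanishes at $P$ and has gradient of length $\nu$, so it is at most $D_P$. Since $\nu=1$ on $[0,3w]$, exactly one $\theta\in[0,1)$ solves $y=\int_0^x\theta(\nu^2-\theta^2)^{-1/2}dx'$. For this $\theta$, the gradient curve from $P$ reaches $(x,y)$ within the hall, which gives equality. The implicit function theorem gives smoothness, and $\nabla D_P=(\sqrt{\nu^2-\theta^2},\theta)$. The function $D_Q$ is symmetric. ∎

We call the edge *one-way from $p$ to $q$* if $\varphi^c=\varphi^c(Q)+D_Q$ on the whole core. The best reply there is then the fixed field $-\nabla D_Q/\nu$. Also, $\varphi^c$ decreases by $n+O(w)$ across the plateau.

### 3.2. From halls to a graph.

From now on, $o(1)$ denotes a quantity that tends to zero as $w,\varepsilon\to0$, uniformly over the floor plans and fields considered.

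Call $\mathbf u^{\bar c}$ *$\varepsilon$-potential* if each plateau occupied by $\bar c$ carries a Lipschitz function $\Phi$ with
$$|\nabla\Phi+n\mathbf u^{\bar c}|\le n\sqrt{2\varepsilon}\quad\text{a.e.}$$
Every $\varepsilon$-best reply has this property, with $\Phi=\varphi^{\bar c}$. This follows from (2.2) and the bound $|\nabla\varphi^{\bar c}|\le n$ on those plateaus.

For an arc $(p,q)$ occupied by $\bar c$, define the *opposing fraction* $z(p,q)\in[0,1]$ as the average of $\frac12(1-\mathbf u^{\bar c}\cdot(q-p))$ over the plateau. Let $\mathbf x_p,\mathbf x_q$ be any points at the two ends of the plateau. Averaging $\partial_x\Phi$ gives
$$\Phi(\mathbf x_q)-\Phi(\mathbf x_p)=n(2z-1)+o(1). \tag{3.2}$$
The time needed by $c$ to traverse an arc will lie, up to a small error, between the following values.

| Edge | $t_-$ | $t_+$ |
|---|---|---|
| empty | $1$ | $1$ |
| occupied by $c$ | $n$ | $n$ |
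| occupied by $\bar c$ | $n\lambda^z$ | $n(1+(\lambda-1)z)$ |

A *route* is a simple path in the floor plan that ends at an exit vertex of $c$.

**Lemma 3.2.** *Let $0<\eta<1/2$. If $w$ and $\varepsilon$ are small enough, then for every floor plan and every $\varepsilon$-potential $\mathbf u^{\bar c}$ there are arc costs $t\in[t_--\eta,\ t_++\eta]$ with two properties.*

*(a) At every vertex $p$, the number $\varphi^c(p)-w$ is the least cost of a route from $p$.*

*(b) If $p$ is not an exit of $c$, the edge $pq$ is occupied by $c$, and all cheapest routes from $p$ start with $(p,q)$, then this edge is one-way from $p$ to $q$.*

*Proof.* Write $\varphi=\varphi^c$ and $\mathbf u=\mathbf u^{\bar c}$. The function $\varphi$ varies by $O(w)$ on each lobby. Average the inequality $-\partial_x\varphi\le\sigma^c(\cdot,q-p)$ over a plateau, and use $\lambda^a\le1+(\lambda-1)a$ for $a\in[0,1]$. This gives
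$$\varphi(p)-\varphi(q)\le t_+(p,q)+o(1).$$
So the costs
$$t(p,q)=\max\{t_-(p,q)-\eta,\ \varphi(p)-\varphi(q)\}$$
lie in the required intervals. Call an arc *tight* if $t(p,q)=\varphi(p)-\varphi(q)$. Since the costs are positive, (a) follows once we show that each non-exit vertex has a tight outgoing arc.

We first construct, on the plateau of $(p,q)$, a subsolution $g_q$ that equals $t_-+o(1)$ at the near end and $o(1)$ at the far end $x=x_+$. For the first two types of edge, take $g_q=t_-\,(x_+-x)$. For the third, take
$$g_q=\lambda^z\big[nC(x_+-x)-\kappa(\Phi-\Phi(\mathbf x_q))\big],\qquad C=1+\kappa-2\kappa z-\kappa\sqrt{2\varepsilon}.$$
Since $\kappa<1$, we have $C>0$ for small $\varepsilon$. Hence, for every unit $\mathbf e$,
$$-\nabla g_q\cdot\mathbf e\ \le\ n\lambda^z\big[1+\kappa(1-\mathbf u\cdot\mathbf e-2z)\big]\ \le\ n e^{\kappa(1-\mathbf u\cdot\mathbf e)}.$$
The end values follow from (3.2).

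Now let $p$ be a non-exit vertex. Let $V$ consist of its lobby and the plateaus of its non-tight outgoing arcs. Put $g=\varphi(p)+\eta/2$ on the lobby, and
$$g=\min\{\varphi(p)+\eta/2,\ \ \varphi(q)-\eta/4+g_q\}$$
on the plateau of each such arc $(p,q)$. At the near end, the second entry exceeds $\varphi(p)+3\eta/4-o(1)$ because the arc is not tight. So $g$ is continuous, and it is a subsolution in $V$. At the far ends, $g\le\varphi$. If no arc were tight, (M) would give $g(p)\le\varphi(p)$, which is false. This proves (a).

In the setting of (b), the arc $(p,q)$ is the only tight arc from $p$. Extend $V$ along its corridor as far as $\Sigma_Q$, and extend $g$ by its constant lobby value. Let $d_V$ be the travel time in $\bar V$ for the slowness $\nu$, and put
$$g'=\min_{\mathbf y\in\Sigma_Q}\{\varphi(\mathbf y)+d_V(\cdot,\mathbf y)\}.$$
Since $\nu\le\sigma^c$, principle (M) applies to $\min(g,g')$. We have $g(P)>\varphi(P)$, so
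$$\varphi(P)\ge g'(P)\ge\varphi(Q)+d_U(P,Q).$$
The last step uses the bend at $Q$, as in Lemma 3.1. By the triangle inequality, the second entry of (3.1) is the minimum on the whole core. ∎

## 4. Nash equilibria and circuits.

### 4.1. Threshold circuits.

A *circuit* is a finite directed graph, possibly with cycles. Each node $i$ has one or two inputs, a sign $\pm$, and a threshold $\tau_i\in\{\frac14,\frac12,\frac34\}$. Given real *signals* $s_j$, let $m_i$ be the least signal among the inputs of $i$. We say that $i$ has
$$\text{value }1\ \text{ if }\ \pm(m_i-\tau_i)\ge\tfrac1{10},\qquad \text{value }0\ \text{ if }\ \pm(m_i-\tau_i)\le-\tfrac1{10}.$$
Otherwise it has no value. The signals form a *solution* if $|s_i-b|\le\frac1{10}$ whenever $i$ has value $b$.

In a solution, a positive node has value $0$ if some input has value $0$, and value $1$ if all its inputs have value $1$. A negative node gives the opposite values. So threshold $\frac12$ provides AND, NOT and COPY gates, and hence also OR. We call COPY nodes *buffers*.

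A *splitter* consists of a buffer $h$, called its head, and three positive nodes $h^-,h^0,h^+$, called its readers. The readers have thresholds $\frac14,\frac12,\frac34$ and have $h$ as their only input. The head feeds nothing else. Splitters have two properties.

- **(S1)** If $h^-$ does not have value $1$, then $h^0$ and $h^+$ have value $0$.
- **(S2)** If $h^+$ does not have value $0$, then $h^0$ and $h^-$ have value $1$.

Indeed, the two hypotheses give $s_h<0.35$ and $s_h>0.65$, respectively.

Our circuits consist of splitters and of gates with threshold $\frac12$. A *link* is any arc other than one from a head to a reader. Inserting buffers into links preserves all the implications above. By adding buffers and idle gates, we may assume that the circuit is connected and that every node except a head has at most three incident arcs.

### 4.2. Cells and wires.

Suppose that each node is *owned* by one crowd and its inputs by the other. Choose, in this order:

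- an even integer $r\ge n+2$;
- a power of two $N\ge2$ with $S:=Nn(\lambda-1)\ge10(n+2)$;
- an even integer $K\ge2(T+S)$, where $T:=N(r-1+n)$.

A node $i$ owned by $c$ becomes a *cell* (Figure 1). Its *track* is the straight path from $(0,0)$ to the output vertex $o_i=(Nr,0)$. For $0\le k<N$, the edge from $p_k=(kr,0)$ to $q_k=(kr+1,0)$ is a *switch*, occupied by $c$. All other edges of the cell are empty. The vertex $p_0$ is an exit of $\bar c$.

```
                 upper root
                      |
        +-------------+-------------+
        |                           |
 +------+------+             +------+------+
 |             |             |             |
 p0====q0------p1====q1------p2====q2------p3====q3------o
       |             |             |             |
       +------+------+             +------+------+
              |                           |
              +-------------+-------------+
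                            |
                       lower root
```

*Figure 1. A cell with $N=4$, not to scale. Double lines are switches.*

An upper binary tree has the $p_k$ as its leaves, and a lower one has the $q_k$. Each leaf branch starts with $K$ vertical edges. Branches are then joined in pairs, and continue from the midpoint of each junction. Thus all leaves of a tree are equally far from its root. We choose both roots to have even coordinate sum.

One tree is the *input tree*: the upper one for a positive node, and the lower one for a negative node. Let $H_i$ be its leaf-to-root distance, and $H$ the larger of the two possible values of $H_i$. Choose a large even integer $W$ with
$$\kappa nW\ \ge\ H+K+T+S+n+3. \tag{4.1}$$
The other tree is the *reference tree*. We prolong it from its root to an exit of $c$. The distance $R_i$ from its leaves to this exit is an integer with
$$\big|R_i-(H_i+K+2nW+T+\tau_iS)\big|\le\tfrac12. \tag{4.2}$$

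For each input $j$ of $i$, a *wire of $c$* runs from the root of the input tree of $i$ to $o_j$. We call this direction *forward*. The wire consists of a *lead* of $K$ empty edges, followed by two *halves* of $W$ edges each, occupied by $c$. A wire of $A$ and a wire of $B$ may cross, but only at the vertex between their halves. Apart from such crossings and the prescribed endpoints, all cells and wires are disjoint.

The owner of a cell chooses between its two trees, and this choice orients all $N$ switches at once. The other crowd walks along the track and adds up the resulting penalties. The occupied wires keep each crowd from taking shortcuts through the other's connections.

**Lemma 4.1.** *Let $W$ be large enough, depending only on $\alpha,\beta,\rho_0$. Given a circuit as in section 4.1, one can compute in polynomial time an even number $D$ and a floor plan of the above form. The plan realizes the circuit after each link is divided by buffers into $D$ arcs, or into $D-1$ arcs if it ends at a head. The heads are owned by $B$, and all other original nodes by $A$.*

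The proof is in Appendix B. All these constants are fixed before $w$ and $\varepsilon$ are chosen.

### 4.3. Best replies.

For a node $j$ owned by $\bar c$, define its signal by
$$s_j=(\varphi^c(o_j)-T)/S. \tag{4.3}$$
Call a crowd's field *regular* if it is $\varepsilon$-potential and, on each half of that crowd's wires, the opposing fractions of the backward arcs sum to at least $W/2$.

**Lemma 4.2.** *Let $w,\varepsilon$ be small. Let $\mathbf u^{\bar c}$ be $\varepsilon$-potential, and let $\mathbf u^c$ be an $\varepsilon$-best reply to it.*

*(a) The field $\mathbf u^c$ is regular.*

*(b) Let $j$ be owned by $\bar c$, and let $b\in\{0,1\}$. If $z(q_k,p_k)=b+o(1)$ on all switches of $j$, then in that cell*
$$s_j=b+o(1),\qquad \varphi^c(q_0)=n\lambda^b+o(1). \tag{4.4}$$

*(c) Suppose $\mathbf u^{\bar c}$ is regular. Then all occupied edges in wires of $c$ are one-way forward. If a node owned by $c$ has value $b$ for the signals (4.3), its switches are one-way: toward $p_k$ if $b=0$, and toward $q_k$ if $b=1$. On these switches, $\mathbf u^c$ has $z(q_k,p_k)=b+o(1)$.*

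*Proof.* We use the costs of Lemma 3.2. Each starting vertex considered below has a route of bounded cost, and each arc costs at least $1/2$. So only routes with a bounded number of arcs matter, and their accumulated errors are $O(\eta)$. We omit these errors, since every strict comparison below has a margin of at least $1$.

Define a level function $L$ on the vertices:

- $L=0$ on cells owned by $\bar c$;
- $L=2nW$ on the tracks and input trees of cells owned by $c$;
- on a reference tree of $c$, $L$ is the smaller of $2nW$ and the distance to its exit;
- $L$ is constant on leads and linear on the occupied part of each wire.

Both wires at a crossing give it the level $nW$, so $L$ is well defined. It vanishes at the exits of $c$, and $L(p)-L(q)\le t_-(p,q)$ on every arc. The cost of a route from $v$ is therefore $L(v)$ plus an *excess*, which is the sum of the nonnegative terms $t(p,q)-L(p)+L(q)$.

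(a) Start on the occupied part of a wire of $c$, walk forward, and then follow the track to its exit. This route has excess at most $T+S$. Hence $L\le\varphi^c\le L+T+S$ on that part of the wire. Going backward along a half thus increases $\varphi^c$ by at least $nW-T-S>0$. Summing (3.2) with $\Phi=\varphi^c$ gives $\sum z>W/2$.

(b) Following the track of $j$ to $p_0$ costs at most $T+S$. A route that leaves the track must traverse a leaf branch or a half, and so costs at least $K$. The track route is therefore cheapest. Each switch costs $n\lambda^b+o(1)$, which gives (4.4).

(c) Call a route *improper* if it traverses an entire half in any way other than forward along a wire of $c$. Going backward on a wire of $c$, or forward on a wire of $\bar c$, raises $L$ and creates excess at least $2nW$. Going backward on a wire of $\bar c$ creates excess at least
$$\sum n(\lambda^z-1)\ \ge\ 2\kappa n\sum z\ \ge\ \kappa nW,$$
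by regularity. So every improper route has excess at least $\kappa nW$.

Let $v$ be the tail of an occupied forward arc in a wire of $c$. The forward route from $v$ has excess at most $T+S$. A route that starts differently either is improper or traverses the lead, so its excess is at least $K$. By Lemma 3.2(b), the edge is one-way forward.

Now let $i$ be owned by $c$. A proper route from its track leaves the track for the last time at a leaf, because the wires ending at $o_i$ belong to $\bar c$. The least remaining cost is $R_i$ through the reference tree, and
$$X=H_i+K+2nW+T+Sm_i$$
through the input tree. If $i$ has a value, then (4.2) shows that $X-R_i$ has the sign of $m_i-\tau_i$, and that $|X-R_i|\ge n+1$. So the upper tree is cheaper for value $0$, and the lower tree for value $1$.

Put $Y=\min(X,R_i)$, and start at a leaf of the more expensive tree. Crossing the adjacent switch gives a route of cost $Y+n$. A route that starts differently falls into one of three cases.

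- It is improper. By (4.1) and (4.2), it costs at least $R_i+n+1$.
- It is proper and finally leaves through the expensive tree. It costs at least $Y+n+1$.
- It is proper and finally leaves through the cheap tree. It first spends at least $\min(r-1,K)\ge n+1$, and then at least $Y$.

By Lemma 3.2(b), each switch is one-way toward the cheap tree. The value of $z$ follows from (3.2). ∎

Call a crowd's field *Boolean* if it equals the one-way field of section 3.1 on all of that crowd's cores, pointing forward on wires and the same way on all switches of each cell. The *state* of a cell is $0$ if its switches point toward the $p_k$, and $1$ otherwise. Boolean fields are regular, and they give the other crowd a smooth slowness.

**Corollary 4.3.** *For small $w$ and $\varepsilon$ the following hold.*

*(a) In every $\varepsilon$-equilibrium, the signals (4.3) solve the circuit, and (4.4) holds at each node of value $b$.*

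*(b) The best reply to a Boolean field is Boolean. Its states are obtained by applying the gates to the given states.*

*(c) For each assignment of bits that satisfies all gates, there is exactly one equilibrium in which the nodes have these values.*

*Proof.* Both fields of an $\varepsilon$-equilibrium are regular by Lemma 4.2(a). Applying Lemma 4.2(c) and then 4.2(b) proves (a). Applying them in the opposite order proves (b).

For (c), put the corresponding Boolean fields on the cores. This determines both slowness functions. By (b), the two best replies agree with these fields on the cores, so they form an equilibrium. Conversely, in an equilibrium with these node values, Lemma 4.2(c) determines each field on the support of its density. This determines both slowness functions, and hence both best replies. ∎

## 5. Limits for Numerical Methods.

In this section $\alpha,\beta,\rho_0$ and $w$ are constants, with $0<\kappa<1$. The input is a floor plan.

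### 5.1. Approximating exit times.

For $\mu>1$, a *$\mu$-approximation* is a list of numbers $y^c(p)$ such that, for some equilibrium,
$$\mu^{-1}\varphi^c(p)\le y^c(p)\le\mu\,\varphi^c(p)\quad\text{for both crowds and all vertices }p.$$
Such a list exists by Proposition 2.1.

We use the following result [8, Theorem 2.1]. An instance of *Pure-Circuit* has finitely many variables, each of which is the output of exactly one gate. One must assign $0$, $1$ or $\bot$ to every variable, subject to these rules.

- A NOR gate has two inputs. Its output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding such an assignment is PPAD-complete.

**Theorem 5.1.** *(a) If $\mu>e^\kappa$, then for every fixed $w$ a $\mu$-approximation can be computed in polynomial time.*

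*(b) If $1<\mu<e^\kappa$, then for every sufficiently small fixed $w$, computing a $\mu$-approximation is PPAD-hard. This remains true if the list only has to approximate the exit times of some $\varepsilon$-equilibrium, for a sufficiently small constant $\varepsilon>0$.*

*Proof.* (a) Let $\varphi_0^c$ be the exit time for the isotropic slowness $\nu$. Since $\nu\le\sigma^c\le\lambda\nu$, we have
$$\varphi^c_0\le\varphi^c\le e^{2\kappa}\varphi^c_0 \tag{5.1}$$
whatever the other crowd does. So it suffices to compute $e^\kappa\varphi_0^c$ with a small fixed relative error.

Cut the building across the middle of every hall. The pieces are of finitely many types. Place a $\delta$-net on each cut. For each type of piece, tabulate to accuracy $\delta$ the travel times between the net points, the central vertex and the door. This table does not depend on the input. Now run Dijkstra's algorithm on the resulting graph.

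A shortest path meets each cut in a connected set. Each passage through a piece takes time bounded below by a positive constant, and rounding changes that time by $O(\delta)$. The relative error is therefore $O(\delta)$.

(b) Given a Pure-Circuit instance, create a splitter with head $h_v$ for every variable $v$. Gates that read $v$ take their input from $h_v^0$. Implement a NOR gate by NOT and AND nodes, feeding the head of its output variable. Implement a PURIFY gate by one more splitter, whose readers $h^-$ and $h^+$ feed the heads of the two output variables. Build the floor plan by Lemma 4.1.

Suppose we have a $\mu$-approximation for some $\varepsilon$-equilibrium. For a node $i$, let $y_i$ be the reported exit time of its non-owner from the vertex $q_0$ of its cell. Corollary 4.3(a) gives, for small $w$ and $\varepsilon$,
$$\begin{aligned}
i\text{ has value }0&\ \Longrightarrow\ y_i\le\mu\,(n+o(1))<ne^\kappa,\\
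i\text{ has value }1&\ \Longrightarrow\ y_i\ge\mu^{-1}(ne^{2\kappa}-o(1))>ne^\kappa.
\end{aligned}\tag{5.2}$$
Assign $v=0$ if $y_{h_v^-}\le ne^\kappa$, and $v=1$ if $y_{h_v^+}\ge ne^\kappa$. Otherwise assign $v=\bot$.

By (5.2), (S1) and (S2), if $v$ is assigned a bit $b$, then $h_v^0$ has value $b$. In particular, the first two cases exclude each other. Conversely, if $h_v$ has value $b$, then so do its readers, and $v$ is assigned $b$.

These two implications give the NOR rules and the copying rule for PURIFY. Finally, by (S1), at least one outer reader of each splitter has a value. So at least one output of each PURIFY gate is assigned a bit. ∎

For example, take $\beta=0.347$, one of the values used in [5], and one pedestrian per square meter. The threshold is then $e^\kappa\approx1.41$.

### 5.2. Verifying consistency.

By (5.1), the exit times in two equilibria never differ by a factor greater than $e^{2\kappa}$. Even an ambiguity of nearly this size is hard to detect.

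**Theorem 5.2.** *Let $0<\delta<e^{2\kappa}-1$, and let $w$ be fixed and sufficiently small. It is NP-hard to distinguish between*

- *floor plans with exactly one equilibrium, and*
- *floor plans with two equilibria in which one crowd's exit times from some vertex differ by a factor greater than $e^{2\kappa}-\delta$.*

*In particular, deciding uniqueness of the equilibrium is coNP-hard.*

*Proof.* Take a 3-SAT formula that the all-zero assignment does not satisfy. The circuit has a distinguished node $f$. For each variable $v$, create a splitter whose head $h_v$ is fed by the node
$$g_v=f\wedge h_v^0.$$
Represent the literal $v$ by $h_v^+$, and the literal $\neg v$ by the negation of $h_v^-$. Let $f$ be the formula evaluated on these literals by AND and OR gates.

Setting every $g_v=0$ gives a bit assignment that satisfies all gates, with $f=0$. If the formula is satisfiable, a satisfying assignment gives a second one, with $f=1$. Corollary 4.3(c) then yields two equilibria. By (4.4), their exit times at the vertex $q_0$ of the cell $f$ have ratio $\lambda+o(1)$.

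Suppose the formula is unsatisfiable, and take any equilibrium. By (S1), at least one literal of each variable has value $0$. Choose a truth assignment whose false literals all have value $0$. It violates some clause, so $f$ has value $0$. Hence every $g_v$ has value $0$.

All cycles pass through the nodes $g_v$. So every node has the value that it has in the first bit assignment, and the equilibrium is unique by Corollary 4.3(c). ∎

In the satisfiable case, the pedestrians on the switches of $f$ walk toward opposite ends of their halls in the two equilibria. So the ambiguity affects regions of positive density.

### 5.3. Best reply iterations.

Start from a field $\mathbf u_0$ of crowd $A$, and let $\mathbf u_{t+1}$ be the other crowd's best reply to $\mathbf u_t$. This is the procedure of [5, §5.2], with each single-crowd problem solved exactly. The next result needs no complexity assumption.

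**Theorem 5.3.** *Let $0<\delta<e^{2\kappa}-1$, and let $w$ be fixed and sufficiently small.*

*(a) For every $M\ge2$ there are a floor plan of size polynomial in $M$, with a unique equilibrium, and an initial field with the following property. The iteration reaches the equilibrium in finitely many steps, but at some step later than $2^M$ it overestimates an exit time by a factor greater than $e^{2\kappa}-\delta$.*

*(b) There are a floor plan with a unique equilibrium and an initial field from which the iteration cycles without converging.*

*Proof.* By Corollary 4.3(b), an iteration that starts from a Boolean field stays Boolean. Initially, give each inserted buffer owned by $A$ the state of the source of its link. Call $D$ steps a *tick*, with $D$ from Lemma 4.1. At an even step $t$, the original nodes owned by $A$ then have the states produced by $\lceil t/D\rceil$ synchronous updates. In these updates, a reader copies the node that feeds its head.

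Use $M$ AND nodes to store an integer $Z\in\{0,\dots,2^M-1\}$. Define $F(0)=0$, and $F(Z)=Z+1\bmod 2^M$ otherwise. Feed the lowest bit of $Z$ to a splitter. Put $a=h^+$ and $b=\neg h^-$, and let $a',b'$ be copies of $a,b$ passed through chains of buffers. Define
$$f=(a\wedge b')\vee(b\wedge a').$$
Each bit of $Z$ is the AND of $f$ and the corresponding bit of $F(Z)$.

Pad the circuit with buffers so that every path from the register back to the register takes $d$ ticks, except that the paths through $a'$ or $b'$ take $2d$ ticks. The circuit has size polynomial in $M$.

In any equilibrium, (S1) shows that $a$ or $b$ has value $0$, and so does its copy. Therefore $f$ and all bits of $Z$ have value $0$. All cycles pass through the register, so Corollary 4.3(c) gives uniqueness.

In the iteration, however, the register at tick $k$ satisfies
$$Z(k)=\begin{cases}F(Z(k-d)),&\text{if }Z(k-d)\not\equiv Z(k-2d)\pmod 2,\\ 0,&\text{otherwise.}\end{cases}$$
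Choose the initial states produced by the history $Z(k)=0$ for $k\le-d$ and $Z(k)=1$ for $-d<k\le0$. The register then counts up to $2^M-1$, returns to zero, and stays there. So the iteration reaches the equilibrium.

At step $Dd(2^M-2)\ge2^M$, all register cells still have state $1$. By (4.4), the next exit times at their vertices $q_0$ are $\lambda+o(1)$ times the equilibrium values. This proves (a).

For (b), change $F(0)$ to $1$. The uniqueness argument is unaffected, and the register now counts modulo $2^M$ forever. ∎

## 6. Conclusions.

Condition (1.1) settles the direction game at a single point. We have shown that lowering the densities further does not make the coupled problem tractable in general buildings. Small penalties accumulate along a route, and their sum can reverse decisions elsewhere. For narrow-corridor buildings, the resulting threshold for efficient approximation is exactly $e^\kappa$. Unless P = NP, every polynomial-time sufficient test for uniqueness must also reject some consistent instances.

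These are worst-case statements about one time slice of the continuous model. The buildings have many obstacles and exits, and the cells grow as $\kappa$ decreases. Our results are therefore compatible with the successful simulations reported in [5].

Several questions remain open. We do not know whether the problem is tractable in convex rooms, or with a bounded number of obstacles. We have not shown that it belongs to PPAD, nor found the largest $\varepsilon$ allowed in Theorem 5.1(b). It would also be useful to learn whether cycles like those of Theorem 5.3 can persist when the densities evolve and each crowd responds to the other's previous time slice.

## Appendix A. Existence of an Equilibrium.

Let $\mathbf d=(d_e)$ assign a number in $[-n,n]$ to each occupied edge. On the core of $e$, put $\Delta=D_P-D_Q$. Give its occupant the direction $-\nabla D_P/\nu$ where $\Delta<d_e$, and $-\nabla D_Q/\nu$ elsewhere. This determines slowness functions $\sigma^c_{\mathbf d}$ and exit times $\varphi^c_{\mathbf d}$.

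We claim that $\varphi^c_{\mathbf d}$ depends continuously on $\mathbf d$. By Lemma 3.1, $\partial_x\Delta>0$. Choose a smooth cutoff $\zeta(x)$ that equals $1$ near $[4w,\ell-4w]$ and vanishes near the ends of the core. Given $\mathbf d'$, let $\Psi$ act on each occupied core as the flow of $(\zeta/\partial_x\Delta,\,0)$ for time $d'_e-d_e$. Let $\Psi$ be the identity elsewhere.

The map $\Psi$ is a diffeomorphism of $\bar\Omega$ that fixes the doors. It tends to the identity in $C^1$ as $\mathbf d'\to\mathbf d$. For $\mathbf d'$ close to $\mathbf d$, we have $\Delta\circ\Psi=\Delta+d'_e-d_e$ near the support of the density. So $\Psi$ matches the two discontinuity curves, and
$$\sigma^c_{\mathbf d'}(\Psi(\mathbf x),\mathbf e)\to\sigma^c_{\mathbf d}(\mathbf x,\mathbf e)\quad\text{uniformly.}$$
Hence $\varphi^c_{\mathbf d'}\circ\Psi$, multiplied by a factor tending to $1$, is a subsolution for $\mathbf d$. The symmetric statement holds for $\varphi^c_{\mathbf d}\circ\Psi^{-1}$. Maximality now proves the claim.

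For an edge $e$ occupied by $c$, define
$$\mathcal T(\mathbf d)_e=\varphi^c_{\mathbf d}(Q)-\varphi^c_{\mathbf d}(P).$$
This number lies in $[-n,n]$, since $|\nabla\varphi^c_{\mathbf d}|\le n$ in that hall. By Brouwer's theorem, $\mathcal T$ has a fixed point.

At the fixed point, each slowness function is continuous outside finitely many smooth arcs, so both best replies exist. By (3.1), they agree with the prescribed fields on the occupied cores. A crowd's field outside its cores does not affect the other crowd. The two best replies therefore form an equilibrium. ∎

## Appendix B. Planar Layout of a Circuit.

We first make a coarse drawing on the integer grid. Treat each splitter as one unit, and each remaining node as one unit. Put the units in a row. Give every link its own horizontal segment above the row, joined to its two units by vertical segments. Space the drawing so that units, bends and crossings are at least $100$ apart. Each crossing involves one horizontal and one vertical segment.

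Give the heads to $B$ and the other original nodes to $A$. Put four buffers around each crossing, with owners chosen so that the two crossing arcs end at nodes of different crowds. Along the remaining stretches, put buffers at spacings between $1$ and $10$. Choose their number on each stretch so that owners alternate. Each link now has an even number of arcs, or an odd number if it ends at a head.

Next, move the row of units farther from the horizontal segments. This adds the same crossing-free length to every link. On an added length $\Lambda_0$, the allowed spacings accommodate any even number of buffers between about $\Lambda_0/10$ and $\Lambda_0$. A polynomial $\Lambda_0$ therefore lets us equalize the numbers of arcs to $D$ and $D-1$. In the resulting drawing, nodes and crossings are joined by internally disjoint lattice paths of bounded length.

Magnify this drawing by an even factor $\Lambda$ of order $W^{2/3}$, and replace each node by its cell. Apart from the prolongation of the reference tree, the size of a cell does not depend on $W$. Both roots and the output vertex lie on its outer face.

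Each node has one input or at most one output, so its inputs are consecutive in cyclic order. We can therefore attach them to the input root, and attach the at most three outputs to the output vertex, without new crossings. The reference corridor leaves through a gap between these connections. On each uncrossed wire, choose a vertex of even coordinate sum near its middle to separate the halves.

It remains to adjust the lengths. The two parts of each wire must have lengths $K+W$ and $W$. Their present lengths are $O(\Lambda)$, which is less than $W$ for large $W$. They are also even, because all their endpoints have even coordinate sum.

Each part, and each reference corridor, can be given a private empty square of side $\lfloor\Lambda/10\rfloor$. Such a square contains on the order of $W^{4/3}$ lattice points. A meander inside it can thus add any required even length, up to $2nW+H+K+T+S$. The free end of a reference corridor allows either parity, so (4.2) can be met as well.

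Since $W$ and $\Lambda$ are constants, the construction takes polynomial time. ∎

## References

1. Y. Achdou and Z. Kobeissi, *Mean field games of controls: finite difference approximations*, arXiv:2003.03968.
2. M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations*, Birkhäuser, 1997.
3. A. Bressan and F. S. Priuli, *Infinite horizon noncooperative differential games*, J. Differential Equations 227 (2006).
4. F. Camilli and A. Siconolfi, *Hamilton-Jacobi equations with measurable dependence on the state variable*, Adv. Differential Equations 8 (2003).
5. E. Cartee and A. Vladimirsky, *Anisotropic challenges in pedestrian flow modeling*, arXiv:1706.06217.
6. X. Chen, X. Deng and S.-H. Teng, *Settling the complexity of computing two-player Nash equilibria*, J. ACM 56 (2009).
7. C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou, *The complexity of computing a Nash equilibrium*, SIAM J. Comput. 39 (2009).
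8. A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos, *Pure-Circuit: strong inapproximability for PPAD*, arXiv:2209.15149.
9. I. Gilboa and E. Zemel, *Nash and correlated equilibria: some complexity considerations*, Games Econom. Behav. 1 (1989).
10. T. Hanaka, N. Melissinos and H. Ono, *Game-theoretic and algorithmic analyses of multi-agent routing under crossing costs*, arXiv:2602.03455.
11. R. L. Hughes, *A continuum theory for the flow of pedestrians*, Transportation Res. B 36 (2002).
12. Y. Jiang et al., *A reactive dynamic continuum user equilibrium model for bi-directional pedestrian flows*, Acta Math. Sci. 29 (2009).
13. M. Klimm and P. Warode, *Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians*, arXiv:1811.08354.
14. F. S. Priuli, *Infinite horizon noncooperative differential games with non-smooth costs*, arXiv:math/0609729.
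15. J. A. Sethian, *A fast marching level set method for monotonically advancing fronts*, Proc. Natl. Acad. Sci. USA 93 (1996).
16. J. A. Sethian and A. Vladimirsky, *Ordered upwind methods for static Hamilton-Jacobi equations: theory and algorithms*, SIAM J. Numer. Anal. 41 (2003).
17. J. N. Tsitsiklis, *Efficient algorithms for globally optimal trajectories*, IEEE Trans. Automat. Control 40 (1995).
18. B. Yardim, A. Goldman and N. He, *When is mean-field reinforcement learning tractable and relevant?*, arXiv:2402.05757.
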